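\documentclass[onecolumn, pra, longbibliography]{revtex4-2}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Optimal-order temporal information processing with untuned noisy quantum circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum reservoir computing processes input sequences with fixed quantum dynamics and a trained readout. Chen, Nurdin and Yamamoto introduced a class of reservoirs for gate-model devices and proved it universal for fading memory maps. Their theorem lets the dynamics depend on the target and gives no rate. Here we prove that one reservoir, built from small noisy circuits with random gate angles and reset rates, approximates all fading memory maps when only its readout is changed. For two broad families of circuits we determine exactly which stationary Markovian noise allows this. Universality then holds even with a readout that is linear in the state, and with one measurement shot. With $N$ subsystems and $S$ shots, the number of past inputs that the reservoir resolves to exponential precision is of order $\min\{N,\log(NS)\}$, uniformly over all inputs. Matching lower bounds show that tuning the dynamics to the target improves this order by at most a constant factor, provided the reset rates stay bounded away from zero. In particular, Lipschitz maps with exponentially fading memory are approximated to accuracy $\delta$ with $\Theta(\log(1/\delta))$ untuned noisy qubits and $\delta^{-\Theta(1)}$ shots.
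\end{abstract}

\maketitle

\section{Introduction}
Noisy quantum processors run short circuits whose action is only approximately known. Reservoir computing is a natural use for such hardware, because it leaves the dynamics untouched and trains only a readout \cite{MNM02,JH04}. Quantum reservoirs (QRs) were proposed in \cite{FN17}, and the use of several non-interacting subsystems in parallel, called spatial multiplexing, in \cite{NFNMK19}. The basic theoretical question is whether a QR can approximate every input-output map with fading memory \cite{BC85,GO18}.

Following \cite{CN19}, Chen, Nurdin and Yamamoto \cite{CNY20} answered this for a class $\mathcal{M}$ of QRs in which each subsystem applies one of two channels, selected at random according to the input, or is reset. For every target and every accuracy, some member of $\mathcal{M}$ with a polynomial readout achieves that accuracy. This leaves three gaps between theory and practice. The theorem chooses the channels after the target, whereas experiments draw gate angles at random and keep them. It does not bound the number of qubits or shots. Finally, although stationary Markovian noise maps $\mathcal{M}$ into itself \cite{CNY20}, it does not follow that the QRs available on a given noisy device are universal.

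Later work has addressed parts of this. Universality without rates is known for several other classes \cite{Nokkala21,Sannia24,MP24}, including circuits with non-unital contractive noise \cite{MRNP24} and stochastic reservoirs read out through their outcome probabilities \cite{ENS24}. Gonon, Mart\'inez-Pe\~na and Ortega \cite{GMO25} obtained linear readouts, and rates for Barron-type systems, using trained noiseless circuits with feedback of expectation values. They name randomly generated recurrent circuits as a further direction. Bounds for random systems are known for classical networks \cite{GGO23} and for static quantum models \cite{GJ23}, and randomly drawn multiplexed QRs have learning guarantees on finite data sets \cite{Quark26}. Ehlers \textit{et al.} \cite{Ehlers26} showed that a single reservoir, an atom in front of a mirror in its linear-transducer limit, is universal under suitable operating conditions. Obstructions caused by noise are studied in \cite{MO23,MO24,Xiong25,BSL26}.

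This work closes the three gaps within the model of \cite{CNY20}, without feedback. Theorem~\ref{thm:main} gives a necessary and sufficient condition for randomly drawn noisy circuits to be universal, together with an error bound in terms of qubits and shots that holds for all targets at once. Theorem~\ref{thm:lower} shows that the bound has the best possible order, even in comparison with QRs designed for the target. To our knowledge, matching upper and lower approximation bounds were not previously available for any class of QRs.

The paper proceeds as follows. Sec.~\ref{sec:maps} quantifies fading memory, and Sec.~\ref{sec:rc} describes the QRs and how they are drawn. Sec.~\ref{sec:universal} states the universality theorem and its consequences for noisy hardware. Sec.~\ref{sec:optimal} gives the lower bounds, and Sec.~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix. All logarithms are natural.

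\section{Temporal information processing}
\label{sec:maps}
An input-output map $M$ sends a sequence $u=\{u_l\}_{l\in\mathbb{Z}}$ with $u_l\in[0,1]$ to a real sequence $\{M(u)_l\}$. All maps here are causal and time-invariant. Such a map is determined by its output at time $0$, which we write as $M(u)$ and regard as a function on the set $K^-$ of histories $(\ldots,u_{-1},u_0)$. An error bound that is uniform on $K^-$ therefore holds for all inputs at all times.

A null sequence is a sequence $1=w_0\ge w_1\ge\cdots>0$ tending to zero. It defines the norm $\|u\|_w=\sup_{j\ge0}w_j|u_{-j}|$, in which $K^-$ is compact \cite{BC85,GO18}. The map $M$ has \emph{fading memory} if it is continuous in such a norm. For $m\ge1$ put
\begin{equation}
d_m(u,v)=\max_{0\le j<m}|u_{-j}-v_{-j}|,\qquad
\Omega_M(m)=\sup\{|M(u)-M(v)| : d_m(u,v)\le2^{-m}\},
\end{equation}
and let $\Omega_M(0)=\max M-\min M$. Thus $\Omega_M(m)$ is the uncertainty left in the output when the last $m$ inputs are known to $m$ bits. If $d_m(u,v)\le2^{-m}$, then $\|u-v\|_w\le\max\{2^{-m},w_m\}$. By uniform continuity, $\Omega_M(m)\to0$ for every fading memory map.

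To compare upper and lower bounds we use the class $\Lip(w)$ of maps with $|M(u)-M(v)|\le\|u-v\|_w$.

\section{Reservoir computing with random circuits}
\label{sec:rc}
A QR in the class $\mathcal{M}$ of \cite{CNY20} has $N$ subsystems in a product state $\rho_l=\bigotimes_k\rho^{(k)}_l$, where
\begin{equation}\label{eq:dynamics}
\rho^{(k)}_l=(1-\epsilon_k)\left(u_lT^{(k)}_0+(1-u_l)T^{(k)}_1\right)\rho^{(k)}_{l-1}+\epsilon_k\sigma_k .
\end{equation}
Here $T^{(k)}_0,T^{(k)}_1$ are channels, that is, completely positive trace-preserving maps, $\sigma_k$ is a state, and $\epsilon_k\in(0,1]$ is the reset rate. Drop the index $k$ and write $\lambda=1-\epsilon$ and $P(x)=xT_0+(1-x)T_1$. Each step contracts the trace distance by the factor $\lambda$, so the initial condition is forgotten and
\begin{equation}\label{eq:series}
\rho_0=(1-\lambda)\sum_{j\ge0}\lambda^jP(u_0)P(u_{-1})\cdots P(u_{1-j})\,\sigma ,
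\end{equation}
where the product is empty for $j=0$.

The qubits are measured in the Pauli $Z$ basis. With \emph{exact expectations}, as in \cite{CNY20}, the output $\overline y$ is a function of the single-qubit values $\langle Z^{(i)}\rangle$. With \emph{$S$ shots}, it is a function of the outcomes of $S$ independent runs. In both cases the \emph{error} on a target $M$ is
\begin{equation*}
\sup_{u\in K^-}\E\,|M(u)-\overline y(u)|,
\end{equation*}
where the expectation is over the measurement outcomes, if there are any.

\begin{definition}[Ensemble]
Fix $n\ge1$. An ensemble consists of $n$-qubit channels $T_\theta$, $n$-qubit states $\sigma_\xi$ and a probability law $\mu$, subject to two conditions. The matrix entries of $T_\theta$ and $\sigma_\xi$ are trigonometric polynomials in the real vectors $\theta$ and $\xi$. The law $\mu$ of the parameter $p=(\lambda,\theta,\phi,\xi)$, where $0\le\lambda<1$, dominates a positive multiple of Lebesgue measure on some nonempty open set.

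A random QR is obtained by drawing $p$ independently for each subsystem and setting $T_0=T_\theta$, $T_1=T_\phi$, $\sigma=\sigma_\xi$ and $\epsilon=1-\lambda$.
\end{definition}

Any circuit made of Pauli rotations, fixed gates and fixed noise channels satisfies the first condition. The open set in the second may be arbitrarily small, so slight random variation around a nominal design is enough. The state $\sigma_\xi$ is allowed to be constant.

We write $\Ad_U(X)=UXU^\dagger$ and denote by $T^\dagger$ the adjoint of a channel $T$. A matrix is \emph{scalar} if it is a multiple of $I$. We treat two types of ensemble, and single out a degenerate case of each.

\begin{definition}[Types and degeneracy]\label{def:types}
\leavevmode
\begin{enumerate}
\item[(A)] An ensemble is of type A if the states $\sigma_\xi$ span the Hermitian matrices, and $T_\theta\circ\Ad_V$ belongs to the family $\{T_{\theta'}\}$ for every $\theta$ and every tensor product $V$ of single-qubit unitaries. It is degenerate if $(T_\theta^\dagger)^{4^n}(Z^{(i)})$ is scalar for all $\theta$ and $i$.
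\item[(B)] An ensemble is of type B if $T_\theta=\mathcal{N}\circ\Ad_{U_\theta}$, where $\mathcal{N}$ is any fixed channel and $U_\theta$ ranges over all $n$-qubit unitaries up to phase. It is degenerate if $\mathcal{N}^\dagger(Z^{(i)})$ is scalar for all $i$, or if both $\mathcal{N}(I)=I$ and $\sigma_\xi=I/2^n$ for all $\xi$.
\end{enumerate}
\end{definition}

Type A covers shallow circuits. The circuit opens with a layer of general single-qubit gates, which may be followed by any gates and any noise. The reset state may be a random product state subjected to invertible preparation noise. Type B is the unitary subclass of \cite{CNY20} under the noise model of that paper, with no restriction on the noise or on the reset state. It includes $n=1$, where each circuit is one gate.

\section{Universal random quantum reservoirs}
\label{sec:universal}
In a non-degenerate ensemble, fix a qubit $i$ for which the operator in Definition~\ref{def:types} is not scalar (for some $\theta$, in type A). Only this qubit of each subsystem will be measured. Let $Z_k$ be its Pauli $Z$ operator in subsystem $k$, let $z_k=\Tr(Z_k\rho_0)$, and let $\widehat z_k$ be the average of its $S$ outcomes. Put
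\begin{equation*}
\Gamma_{N,S}=\min\{N,\log(NS)\}.
\end{equation*}

\begin{theorem}[Universality with rates]\label{thm:main}
Consider an ensemble of type A or B.
\begin{enumerate}
\item[(i)] Suppose it is degenerate. Then for every $N$ and every choice of parameters, every function of the exact expectations has error at least $1/2$ on the delay map $M(u)=u_{-4^n}$.
\item[(ii)] Suppose it is not degenerate. Then there are $c\in(0,1]$ and $N_0$, depending only on the ensemble, such that a random QR with $N\ge N_0$ subsystems has the following property with probability at least $1-e^{-cN}$. For every fading memory map $M$ and every $S\ge1$, there are polynomials $h$ and $\overline h$, of degree at most $S$ in each variable, such that both $h(\widehat z_1,\ldots,\widehat z_N)$ and $\overline h(z_1,\ldots,z_N)$ have error at most
\begin{equation}\label{eq:main}
\Omega_M\big(\lfloor c\,\Gamma_{N,S}\rfloor\big)+\Omega_M(0)\,e^{-\sqrt{NS}} .
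\end{equation}
For $S=1$ one can take $\overline h=h$, and then $h(z_1,\ldots,z_N)=\Tr(O\rho_0)$ for the observable $O=h(Z_1,\ldots,Z_N)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It first shows that the input at lag $j$ can be recovered from the response of the whole ensemble, with a loss that is only exponential in $j$. It then shows that $O(m)$ random subsystems retain this information about the last $m$ inputs, for all histories simultaneously. Sontag's theorem \cite{Sontag02}, see also \cite{Alberti26}, says that $2r+1$ generic experiments distinguish the members of an analytic family with $r$ parameters as well as all experiments do. Our second step is a quantitative statement of that kind. We need a margin that is explicit in $m$, because histories have infinitely many coordinates and measurements have shot noise.

\subsection{One reservoir, a linear readout and a single shot}
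\begin{corollary}\label{cor:single}
Draw an infinite sequence of subsystems from a non-degenerate ensemble of type A or B. Almost surely, the following holds for every fading memory map $M$ and every $\delta>0$. There is an observable $O$ on finitely many of the subsystems, diagonal in the computational basis, with
\begin{equation*}
\sup_u\sup_{l\in\mathbb{Z}}|M(u)_l-\Tr(O\rho_l)|<\delta .
\end{equation*}
The outcome of a single measurement of $O$ also has error less than $\delta$.
\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, the property in Theorem~\ref{thm:main}(ii) almost surely holds for all large $N$. For $S=1$ the bound~\eqref{eq:main} tends to zero as $N\to\infty$.
\end{proof}

Since $\Tr(O\rho_l)$ is a polynomial in the $z_k$, this contains the universality theorem of \cite{CNY20}, with the reservoir now chosen before the target. Products of the $Z_k$ cannot be avoided. By Eq.~\eqref{eq:series}, a linear combination of single-qubit expectations is affine in $u_0$.

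\subsection{Universality under stationary Markovian noise}
Noise generated by a Lindblad equation over a finite time is an invertible linear map, however strong it is. If all the noise in a type A ensemble is of this kind, then $T_\theta^\dagger$ is invertible and fixes $I$. No power of it can send $Z^{(i)}$ to a scalar, so the ensemble is universal.

A degenerate type B ensemble has expectations that do not depend on the input at all. The case of unital noise is the obstruction identified in \cite{MO23}. Theorem~\ref{thm:main} shows that there is no intermediate behavior. If the expectations of a type B ensemble depend on the input in any way, then it is universal with the rate~\eqref{eq:main}.

Singular noise is included. For example, let $\mathcal{N}$ be the complete dephasing caused by measuring all qubits at each step, and let $\sigma=(|0\rangle\langle0|)^{\otimes n}$. This type B ensemble is not degenerate, and the measurement is part of its dynamics. The bound for $S=1$ therefore holds at each time step of one uninterrupted run.

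\section{Optimal numbers of qubits and shots}
\label{sec:optimal}
For Lipschitz targets, Theorem~\ref{thm:main} takes the following form.

\begin{corollary}\label{cor:lip}
Consider a non-degenerate ensemble of type A or B, and let $w_j\ge\gamma^j$ for some $\gamma\in(0,1/2]$. There is $c'>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the random QR approximates every $M\in\Lip(w)$ with error at most $2w_{\lfloor c'\Gamma_{N,S}\rfloor}$ from $S$ shots, for every $S$, and with error at most $2w_{\lfloor c'N\rfloor}$ from exact expectations.
\end{corollary}
\begin{proof}
Let $m=\lfloor c\Gamma_{N,S}\rfloor$. For large $N$ we have $c\Gamma_{N,S}/2\le m\le\sqrt{NS}$. Hence Eq.~\eqref{eq:main} is at most $2\max\{2^{-m},w_m\}$. Take $c'=c\log2/(2\log(1/\gamma))$ and $m'=\lfloor c'\Gamma_{N,S}\rfloor$. Then $m'\le m$ and $w_{m'}\ge\gamma^{m'}\ge2^{-m}$. For exact expectations, use $\overline h$ with $S=\lceil e^N\rceil$.
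\end{proof}

In the next theorem the target is chosen first. The channels, the reset states and the readout may all be tuned to it.

\begin{theorem}[Lower bounds for tuned reservoirs]\label{thm:lower}
There is an absolute constant $b>0$ such that the following hold for every null sequence $w$.
\begin{enumerate}
\item[(i)] For every $q\ge1$ there is $M\in\Lip(w)$ on which every QR of the form~\eqref{eq:dynamics} with $q$ qubits in total, and every function of its exact expectations, has error at least $b\,w_q$.
\item[(ii)] For all $n,N,S\ge1$ and $\epsilon_0\in(0,1]$ there is $M\in\Lip(w)$ with the following property. Every QR of the form~\eqref{eq:dynamics} with $N$ subsystems of at most $n$ qubits and reset rates $\epsilon_k\ge\epsilon_0$, and every function of the outcomes of $S$ shots, has error at least $b\,w_r$ on $M$, where
\begin{equation*}
r=\min\left\{2^nN,\ \lceil\epsilon_0^{-1}\log(2NS)\rceil\right\}.
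\end{equation*}
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:lower} for the proof. Part (i) allows arbitrary channels on all $q$ qubits jointly and arbitrary reset rates. Up to a constant factor in the number of qubits and in the error, such QRs do no better on the classes of Corollary~\ref{cor:lip} than independent noisy qubits with random gates.

For fixed $n$ and $\epsilon_0$, and an ensemble whose reset rates are at least $\epsilon_0$, the two results give the following laws. They hold both for the random QR and for the best tuned QR.
\begin{itemize}
\item If $w_j=(1+j)^{-a}$ with $a>0$, the worst-case error on $\Lip(w)$ is $\Theta\big(\min\{N,\log(NS)\}^{-a}\big)$. With exact expectations it is $\Theta(N^{-a})$.
\item If $w_j=\gamma^j$ with $0<\gamma<1$, then $N=\Theta(\log(1/\delta))$ subsystems and $NS=\delta^{-\Theta(1)}$ subsystem measurements are necessary and sufficient for worst-case error $\delta$.
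\end{itemize}

\section{Conclusion}
\label{sec:conclusion}
For the two circuit families considered, random parameters give a universal quantum reservoir unless the noise meets an explicit degeneracy condition. The resulting error has the best order available in the class of \cite{CNY20}, at fixed subsystem size and minimal reset rate.

These are approximation results. The readout may have exponentially many coefficients, and we do not bound the cost of training it. The constants depend on the ensemble, in particular on $n$ and on the noise, and have not been optimized. The proof also uses variation of the reset rate between subsystems, and a common layout for the two circuits. The experiments of \cite{CNY20} used one reset rate and two layouts, and we leave that case open.

\appendix
\section{Universality of random reservoirs}
\label{app:upper}
We first fix notation. Until the end of the proof of Theorem~\ref{thm:main}(ii), the ensemble is non-degenerate and $Z$ is the Pauli operator of the chosen qubit. Constants depend only on the ensemble, and $C$ may change from line to line. The trace norm and operator norm are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. By Eq.~\eqref{eq:series}, a subsystem with parameter $p$ has expectation
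\begin{equation}\label{eq:z}
z(u;p)=(1-\lambda)\sum_{j\ge0}\lambda^ja_j(u),\qquad a_j(u)=\Tr\left[Z\,P(u_0)\cdots P(u_{1-j})\sigma_\xi\right].
\end{equation}
The coefficient $a_j(u)$ depends on the angles $(\theta,\phi,\xi)$ but not on $\lambda$, and $|a_j(u)|\le1$ for real angles.

Let $D$ be the number of coordinates of $p$. Fix a closed box $\mathcal{B}\subset\mathbb{R}^D$ with nonempty interior and $\lambda$-side $[\lambda_-,\lambda_+]\subset(0,1)$, and a number $\alpha\in(0,1)$, such that $\mu$ dominates $\alpha$ times the uniform law on $\mathcal{B}$.

We use three standard facts.
\begin{itemize}
\item \emph{Bernstein's inequality.} A trigonometric polynomial $f$ of degree $k$ satisfies $\sup|f'|\le k\sup|f|$ on $\mathbb{R}$.
\item \emph{Hoeffding's inequality.} A sum of independent centered variables with ranges of lengths $r_i$ is at least $t>0$ with probability at most $\exp(-2t^2/\sum_i r_i^2)$.
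\item \emph{Warren's bound} \cite{Warren68,GJ95}. Any $s$ real polynomials of degree at most $d\ge1$ in $k$ variables take at most $(8eds)^k$ sign patterns in $\{-,0,+\}^s$.
\end{itemize}

\subsection{The recovery property}
For two histories $u,v$, let $\delta_j$ be the maximum of $|a_j(u)-a_j(v)|$ over all real angles.

\begin{lemma}\label{lem:recover}
There is $C_1\ge1$ such that, for all $u,v\in K^-$ and $j\ge0$,
\begin{equation*}
|u_{-j}-v_{-j}|\le C_1^{\,j+1}\max_{i\le j+2}\delta_i .
\end{equation*}
\end{lemma}
\begin{proof}
\emph{Type A.} For Hermitian $X$, define $a_j(u;X)$ by putting $X$ in place of $\sigma_\xi$ in Eq.~\eqref{eq:z}. Expanding $X$ in a fixed basis chosen among the $\sigma_\xi$ gives $|a_j(u;X)-a_j(v;X)|\le C\|X\|_1\delta_j$. Since $P(x)=T_\phi+x(T_\theta-T_\phi)$,
\begin{equation}\label{eq:identity}
a_{j+1}(u;X)-a_j(u;T_\phi X)=u_{-j}\Tr\left[Z\,P(u_0)\cdots P(u_{1-j})(T_\theta-T_\phi)X\right].
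\end{equation}

Let $T$ be a channel of the family for which $(T^\dagger)^{4^n}Z$ is not scalar, and put $Y_j=(T^\dagger)^jZ$. For a single-qubit Pauli operator $Q$ and real $t$, choose $T_\phi=T$ and $T_\theta=T\circ\Ad_{\exp(-\ii tQ/2)}$. Let $f(t)$ be the difference between the values of Eq.~\eqref{eq:identity} at $u$ and at $v$. By the left-hand side, $f$ is a trigonometric polynomial of degree at most $j+1$, bounded by $C\|X\|_1(\delta_j+\delta_{j+1})$. On the right-hand side, $T_\theta-T_\phi$ vanishes at $t=0$, where every $P(x)$ equals $T$. Therefore
\begin{equation*}
f'(0)=-\tfrac{\ii}{2}(u_{-j}-v_{-j})\Tr\big([Y_{j+1},Q]X\big).
\end{equation*}
Apply Bernstein's inequality and maximize over $Q$ and over $\|X\|_1=1$. This gives
\begin{equation}\label{eq:typeA}
|u_{-j}-v_{-j}|\,\|Y_{j+1}\|_*\le C(j+1)(\delta_j+\delta_{j+1}),\qquad \|Y\|_*=\max_Q\|[Y,Q]\|_\infty .
\end{equation}

Only scalars commute with every $Q$, so $\|\cdot\|_*$ is a norm on the Hermitian matrices modulo scalars. The map $T^\dagger$ acts on this quotient, which has dimension $4^n-1$. The quotient is thus the direct sum of the kernel and the image of $(T^\dagger)^{4^n}$. Both summands are invariant, and $T^\dagger$ is invertible on the second. The component of $Z$ in the second summand is nonzero. Hence $\|Y_{j+1}\|_*\ge C^{-(j+1)}$, and Eq.~\eqref{eq:typeA} proves the claim.

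\emph{Type B.} Suppose first that some $\sigma=\sigma_\xi$ is not scalar. The eigenvectors of a non-scalar matrix lie in a finite union of proper subspaces. Since $\mathcal{N}^\dagger(Z)$ is not scalar, there are orthonormal vectors $f_1,f_2$ such that
\begin{equation*}
Y=\mathcal{N}(|f_1\rangle\langle f_2|)\quad\text{satisfies}\quad\beta_1=\Tr(ZY)=\langle f_2|\mathcal{N}^\dagger(Z)|f_1\rangle\ne0 .
\end{equation*}
The matrix $Y$ is nonzero and traceless, so it is not scalar. Choose a unit vector $e_2$ that is an eigenvector of neither $Y$ nor $\sigma$. Both $Ye_2$ and $\sigma e_2$ then have nonzero components orthogonal to $e_2$. So there is a unit vector $e_1\perp e_2$ with
\begin{equation*}
\beta_2=\langle e_1|Y|e_2\rangle\ne0,\qquad\beta_3=\langle e_1|\sigma|e_2\rangle\ne0 .
\end{equation*}

Let $W$ be a unitary with $We_1=f_1$ and $We_2=f_2$, and let $H=|e_1\rangle\langle e_1|-|e_2\rangle\langle e_2|$. For real $s,t$, choose $U_\theta=We^{\ii(t+s)H}$ and $U_\phi=We^{\ii tH}$, up to phase. Then $P(x)$ is a trigonometric polynomial of degree at most $2$ in $t$, and its coefficient of $e^{2\ii t}$ is the map
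\begin{equation*}
X\longmapsto\big(1+(e^{2\ii s}-1)x\big)\,\langle e_1|X|e_2\rangle\,Y .
\end{equation*}
For $j\ge1$, the coefficient of $e^{2\ii jt}$ in $a_j(u)$ is consequently
\begin{equation*}
\beta_1\beta_2^{\,j-1}\beta_3\prod_{i=0}^{j-1}\big(1+(e^{2\ii s}-1)u_{-i}\big).
\end{equation*}
A Fourier coefficient is bounded by the supremum of the function. So these expressions for $u$ and $v$ differ by at most $\delta_j$, for every $s$. They have degree at most $2j$ in $s$, and Bernstein's inequality at $s=0$ gives
\begin{equation*}
|\beta_1\beta_2^{\,j-1}\beta_3|\,\Big|\sum_{i=0}^{j-1}(u_{-i}-v_{-i})\Big|\le j\,\delta_j .
\end{equation*}
Subtracting consecutive partial sums yields $|u_{-j}-v_{-j}|\le C^{j+1}\max\{\delta_j,\delta_{j+1}\}$.

If every $\sigma_\xi$ is scalar, then $\sigma'=\mathcal{N}(I/2^n)$ is not scalar, by non-degeneracy. Moreover $P(x)\sigma_\xi=\sigma'$ for all $x$ and all angles. Hence $a_{j+1}$ equals the coefficient $a_j$ computed with $\sigma'$, and the same argument gives the bound with $\delta_{j+1}$ and $\delta_{j+2}$.
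\end{proof}

\subsection{Small values of analytic functions}
The next lemma is a classical weak Harnack inequality. It will transfer Lemma~\ref{lem:recover} from specially chosen angles to the box $\mathcal{B}$. We include the proof.

\begin{lemma}\label{lem:harnack}
Let $0<r<1$ and let $\nu$ be a probability measure on $[-r,r]$ with bounded density. There is $C=C(r,\nu)$ such that every holomorphic $f$ on the unit disc with $|f|\le1$ satisfies
\begin{equation*}
\int\log\frac1{|f|}\,d\nu\le C\log\frac1{|f(z_0)|}\qquad\text{whenever }|z_0|\le r .
\end{equation*}
\end{lemma}
\begin{proof}
We may assume $f(z_0)\ne0$. Write $f$ as a Blaschke product times a zero-free function $f_1$ with $|f_1|\le1$. Both sides of the inequality are additive over factors. For $f_1$ it follows from Harnack's inequality for the nonnegative harmonic function $\log(1/|f_1|)$. The Blaschke factor with zero $\zeta$ contributes
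\begin{equation*}
G_\zeta(z)=\frac12\log\left(1+\frac{(1-|\zeta|^2)(1-|z|^2)}{|z-\zeta|^2}\right).
\end{equation*}
Since $|z_0-\zeta|\le2$, we have $G_\zeta(z_0)\ge(1-|\zeta|^2)/C$. It remains to show $\int G_\zeta\,d\nu\le C(1-|\zeta|^2)$. If $|\zeta|\ge(1+r)/2$, this holds pointwise on $[-r,r]$. Otherwise $1-|\zeta|^2$ is bounded below, and $G_\zeta(t)\le\frac12\log(1+|t-\mathrm{Re}\,\zeta|^{-2})$ has a uniformly bounded integral.
\end{proof}

Cut every side of $\mathcal{B}$ into $J$ equal intervals, which divides $\mathcal{B}$ into $J^D$ cells. For an integrable function $\Lambda$ on $\mathcal{B}$, let $\overline\Lambda(p)$ be its average over the cell containing $p$.

\begin{lemma}\label{lem:cells}
Let $g\not\equiv0$ be a polynomial in $\lambda$ and a trigonometric polynomial in the angles, of degree at most $d$ in each variable. Let $\Lambda=-\log|g|$. For $p$ uniform on $\mathcal{B}$,
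\begin{equation*}
\E|\Lambda(p)-\overline\Lambda(p)|\le C\,d\,J^{-1/2}.
\end{equation*}
\end{lemma}
\begin{proof}
Given $p$, draw $p'$ uniformly from the same cell. By Jensen's inequality it suffices to bound $\E|\Lambda(p)-\Lambda(p')|$. The coordinate pairs $(p_i,p_i')$ are independent, so we may pass from $p$ to $p'$ one coordinate at a time, conditioning on the others.

For almost all values of the other coordinates, $|g|$ as a function of the remaining coordinate $t$ is a positive constant times at most $2d$ factors $|\chi(t)-\zeta|$. Here $\chi(t)=t$ or $\chi(t)=e^{\ii t}$, and $\zeta\in\mathbb{C}$. Let $x,x'$ be the values of one factor at $p_i,p_i'$. Then $|x-x'|\le C/J$. Using $\log(1+y)\le\sqrt y$,
\begin{equation*}
|\log x-\log x'|\le\log\left(1+\frac{C/J}{\min\{x,x'\}}\right)\le\sqrt{C/J}\,\big(x^{-1/2}+x'^{-1/2}\big).
\end{equation*}
The mean of $|\chi(t)-\zeta|^{-1/2}$ over a fixed interval is bounded uniformly in $\zeta$. Summing over factors and coordinates finishes the proof.
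\end{proof}

\subsection{The separation property}
We now show that $O(m)$ random subsystems separate histories to depth $m$. The proof uses the double sampling argument of Vapnik and Chervonenkis \cite{VC71}, with a long second sample as in \cite{KPW92}. Applied directly, that argument would require of order $m\log m$ subsystems. To remove the logarithm, we cover the set of uninformative parameters by a union of cells, of which there are few, and a remainder of very small measure.

\begin{lemma}\label{lem:separate}
There are constants $A_1,C_0,m_0$ with the following property. Let $m\ge m_0$ and $N\ge C_0m$, and let $p_1,\ldots,p_N$ be independent and uniform on $\mathcal{B}$. With probability at least $1-2e^{-N/64}$, every pair $u,v\in K^-$ with $d_m(u,v)>2^{-m}$ satisfies
\begin{equation*}
|z(u;p_k)-z(v;p_k)|\ge e^{-A_1m}\qquad\text{for at least $N/2$ indices }k .
\end{equation*}
\end{lemma}
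\begin{proof}
The measure of a subset of $\mathcal{B}$ will mean its uniform probability. For an integer $L\ge m+1$, to be chosen below, put
\begin{equation*}
g_{u,v}(p)=\sum_{j=0}^L\lambda^j\big(a_j(u)-a_j(v)\big).
\end{equation*}

\emph{Step 1: a bound in the mean.} Fix $\lambda_1$ with $\max\{\lambda_+,1/2\}<\lambda_1<1$. For real $\theta$, the norm of $T_\theta$ induced by the trace norm is $1$. By continuity and periodicity, there is $\eta>0$ such that this norm is at most $\lambda_1^{-1/2}$ when all angles lie in the strip $|\mathrm{Im}\,t|<\eta$. For such angles $|a_j(u)|\le C\lambda_1^{-j/2}$. On the product of these strips and the disc $|\lambda|<\lambda_1$, we thus have $|g_{u,v}|\le B$, with $B\ge1$ independent of $u$, $v$ and $L$.

Suppose $d_m(u,v)>2^{-m}$. Lemma~\ref{lem:recover} gives $\delta_i\ge(2C_1)^{-m}$ for some $i\le m+1$. By Cauchy's estimate in $\lambda$, there is a point $p_*$, with $|\lambda_*|=1/2$ and all angles in $[0,2\pi]$, at which
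\begin{equation*}
|g_{u,v}(p_*)|\ge2^{-m-1}(2C_1)^{-m}.
\end{equation*}
The maps $\lambda\mapsto\lambda/\lambda_1$ and $t\mapsto\tanh(\pi t/(4\eta))$ take the disc and the strips conformally onto the unit disc. They send the uniform laws on the sides of $\mathcal{B}$ to laws with bounded density on compact subintervals of $(-1,1)$. They send the possible coordinates of $p_*$ into a fixed compact subset of the disc. Apply Lemma~\ref{lem:harnack} to $g_{u,v}/B$ in each variable in turn. The function $\Lambda=\log(B/|g_{u,v}|)\ge0$ then satisfies, for $p$ uniform on $\mathcal{B}$,
\begin{equation}\label{eq:mean}
\E\Lambda(p)\le C^D\Lambda(p_*)\le Am ,
\end{equation}
where $A\ge1$ is independent of $u$, $v$, $m$ and $L$.

Put $\tau=Be^{-9Am}$. Because $A$ does not depend on $L$, we can now fix $L=\kappa m$, with a constant integer $\kappa\ge2$ so large that $2\lambda_+^{L+1}/(1-\lambda_+)\le\tau/2$ for all $m\ge1$. By Eq.~\eqref{eq:z}, for $p\in\mathcal{B}$,
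\begin{equation}\label{eq:margin}
|g_{u,v}(p)|\ge\tau\quad\Longrightarrow\quad|z(u;p)-z(v;p)|\ge(1-\lambda_+)\tau/2\ge e^{-A_1m},
\end{equation}
for a suitable constant $A_1$.

\emph{Step 2: covering the set $\{|g_{u,v}|<\tau\}$.} Take $J=\lfloor m^{1/D}\rfloor$, so that there are at most $m$ cells. Let $\mathcal{Q}_{u,v}$ be the union of the cells on which $\overline\Lambda>8Am$. By Eq.~\eqref{eq:mean}, its measure is at most $1/8$. On the remainder
\begin{equation*}
R_{u,v}=\{p\in\mathcal{B}:|g_{u,v}(p)|<\tau\}\setminus\mathcal{Q}_{u,v}
\end{equation*}
we have $\Lambda-\overline\Lambda>Am$. The degree of $g_{u,v}$ in each coordinate of $p$ is at most $Cm$. By Lemma~\ref{lem:cells} and Markov's inequality, the measure of $R_{u,v}$ is at most $Cm^{-1/(2D)}$. Put $t=\lfloor m^{1/(3D)}\rfloor$. If $m_0$ is large, then
\begin{equation}\label{eq:t}
R_{u,v}\text{ has measure at most }\frac1t,\qquad\log\frac t3\ge\frac{\log m}{4D}.
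\end{equation}

\emph{Step 3: the unions of cells.} There are at most $2^m$ unions of cells. By Hoeffding's inequality, one of measure at most $1/8$ contains $N/4$ or more sample points with probability at most $e^{-N/32}$. Take $C_0\ge64$. Outside an event of probability at most $e^{-N/64}$, every $\mathcal{Q}_{u,v}$ then contains fewer than $N/4$ sample points.

\emph{Step 4: the remainders.} Let $\mathcal{R}$ be the family of all sets of measure at most $1/t$ that have the form $\{|g_{u,v}|<\tau\}\setminus\mathcal{Q}$, with $u,v$ arbitrary and $\mathcal{Q}$ any union of cells. Let $E_1$ be the event that some $R\in\mathcal{R}$ contains at least $N/4$ of $p_1,\ldots,p_N$.

Extend the sample to $tN$ independent uniform points. Let $E_2$ be the event that some $R\in\mathcal{R}$ contains at least $N/4$ of the first $N$ points and at most $3N$ points in all. A given $R$ contains on average at most $N$ of the new points, so it contains at most $2N$ of them with probability at least $1/2$. Hence $\Pr(E_1)\le2\Pr(E_2)$.

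To bound $\Pr(E_2)$, fix the $tN$ points and put them in uniformly random order. For fixed $p$, the numbers $g_{u,v}(p)\pm\tau$ are real polynomials of degree at most $L$ in the $2L$ variables $u_0,\ldots,u_{1-L},v_0,\ldots,v_{1-L}$. By Warren's bound, $\mathcal{R}$ cuts out at most $2^m(16eLtN)^{2L}$ subsets of the points. A fixed subset of at most $3N$ points occupies $\lceil N/4\rceil$ prescribed positions with probability at most $(3/t)^{N/4}$. There are at most $2^N$ ways to prescribe these positions among the first $N$. Thus
\begin{equation*}
\Pr(E_1)\le2^{m+1}(16eLtN)^{2L}\,2^N(3/t)^{N/4}.
\end{equation*}
Now use $L=\kappa m$, $t\le m$, $\log N\le\log m+N/m$ and Eq.~\eqref{eq:t}. For a constant $C_2$ depending only on $\kappa$,
\begin{equation*}
\log\Pr(E_1)\le C_2\,m\log m+C_2N-\frac{N\log m}{16D}.
\end{equation*}
If $C_0\ge32DC_2$ and $\log m_0\ge32D(C_2+1)$, the right-hand side is at most $-N$.

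Outside the events of Steps 3 and 4, every pair with $d_m(u,v)>2^{-m}$ has fewer than $N/2$ sample points in $\mathcal{Q}_{u,v}\cup R_{u,v}$. Eq.~\eqref{eq:margin} applies to all the other points.
\end{proof}

\subsection{The universality property}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
A draw from $\mu$ can be made by tossing a coin with success probability $\alpha$, drawing uniformly from $\mathcal{B}$ on success, and drawing from the remaining part of $\mu$ otherwise. Except with probability $e^{-\alpha^2N/2}$, at least $N'=\lceil\alpha N/2\rceil$ of the $N$ tosses succeed. Apply Lemma~\ref{lem:separate} to the first $N'$ successes, for each integer $m$ with $m_0\le m\le N'/C_0$.

Let $\mathbf{z}(u)$ be the vector of the values $z(u;p_k)$ with $p_k\in\mathcal{B}$, and let $|\cdot|$ denote the Euclidean norm. For small $c$ and large $N_0$, we obtain a constant $A_2$ such that, with probability at least $1-e^{-cN}$, for all these $m$ and all $u,v$,
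\begin{equation}\label{eq:separation}
d_m(u,v)>2^{-m}\quad\Longrightarrow\quad|\mathbf{z}(u)-\mathbf{z}(v)|\ge\Delta_m:=\sqrt N\,e^{-A_2m}.
\end{equation}
Fix a QR with this property. The property involves neither $M$ nor $S$.

Given $S$, let $m=\lfloor c\Gamma_{N,S}\rfloor$. We may take $c\le\min\{1,\alpha/(2C_0),1/(8A_2)\}$. Then $m\le N'/C_0$. Since $\Gamma_{N,S}\ge\log N$, we also have $m\ge m_0$ once $N_0$ is large.

\emph{A finite set of candidate histories.} Iterating Eq.~\eqref{eq:dynamics} gives, for $p\in\mathcal{B}$,
\begin{equation*}
|z(u;p)-z(v;p)|\le2\sum_{j\ge0}\lambda_+^{j+1}|u_{-j}-v_{-j}| .
\end{equation*}
Round the last $O(m)$ inputs to a grid of spacing $e^{-O(m)}$ and set the earlier inputs to zero. This produces a finite set $\mathcal{V}\subset K^-$ with at most $e^{Cm^2}$ elements, such that every $u$ has some $u'\in\mathcal{V}$ with $|\mathbf{z}(u')-\mathbf{z}(u)|\le\Delta_m/2$.

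\emph{Decoding.} Let $\widehat{\mathbf{z}}$ be the vector of sample means corresponding to $\mathbf{z}$. Let $\widehat v$ minimize $|\widehat{\mathbf{z}}-\mathbf{z}(v)|$ over $v\in\mathcal{V}$, with a fixed rule for ties. Fix the true history $u$ and a candidate $v\in\mathcal{V}$ with $d_m(u,v)>2^{-m}$. Put
\begin{equation*}
\mathbf{x}=\mathbf{z}(v)-\mathbf{z}(u),\qquad\mathbf{y}=\mathbf{z}(u')-\mathbf{z}(u),\qquad\mathbf{e}=\widehat{\mathbf{z}}-\mathbf{z}(u).
\end{equation*}
Then $|\mathbf{x}|\ge\Delta_m$ by Eq.~\eqref{eq:separation}, and $|\mathbf{y}|\le\Delta_m/2$. If $\widehat v=v$, then $|\mathbf{e}-\mathbf{x}|\le|\mathbf{e}-\mathbf{y}|$, so
\begin{equation*}
2\langle\mathbf{e},\mathbf{x}-\mathbf{y}\rangle\ge|\mathbf{x}|^2-|\mathbf{y}|^2\ge\tfrac12\Delta_m|\mathbf{x}-\mathbf{y}| .
\end{equation*}
Thus the component of $\mathbf{e}$ along a fixed unit vector is at least $\Delta_m/4$. The outcomes are $\pm1$ and are independent across subsystems and shots. This component is therefore a sum of independent centered variables whose squared ranges add up to $4/S$. By Hoeffding's inequality, $\Pr(\widehat v=v)\le\exp(-S\Delta_m^2/32)$.

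Our choice of $c$ gives $S\Delta_m^2\ge(NS)^{3/4}$ and $m\le\log(NS)$. Summing over $v$, for large $N_0$,
\begin{equation*}
\Pr\big(d_m(u,\widehat v)>2^{-m}\big)\le\exp\left(C\log^2(NS)-\tfrac1{32}(NS)^{3/4}\right)\le e^{-\sqrt{NS}} .
\end{equation*}
Hence $\E|M(u)-M(\widehat v)|$ is bounded by Eq.~\eqref{eq:main} for every $u$.

\emph{The readouts.} Each $\widehat z_k$ takes at most $S+1$ values. By interpolation, $M(\widehat v)=h(\widehat z_1,\ldots,\widehat z_N)$ for a polynomial $h$ of degree at most $S$ in each variable. The counts $S(1+\widehat z_k)/2$ are independent binomial variables with success probabilities $(1+z_k)/2$. So $\overline h(z_1,\ldots,z_N)=\E\,h(\widehat z_1,\ldots,\widehat z_N)$ is also a polynomial of degree at most $S$ in each variable, and Jensen's inequality gives it the same error bound. For $S=1$, the polynomial $h$ is affine in each variable. Since $\rho_0$ is a product state, $\overline h=h$ and $h(z_1,\ldots,z_N)=\Tr[h(Z_1,\ldots,Z_N)\rho_0]$.
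\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $r=4^n$. Take two histories whose last $r$ inputs all equal $1$, one with $u_{-r}=0$ and the other with $u_{-r}=1$. It suffices to show that they give the same expectations.

In type A, each subsystem has $\rho_0=\lambda^rT_\theta^r\rho_{-r}+X$, where $X$ is the same for both histories. Since $(T_\theta^\dagger)^rZ^{(i)}$ is scalar, $\Tr(Z^{(i)}\rho_0)$ does not depend on $\rho_{-r}$.

In type B, if $\mathcal{N}^\dagger(Z^{(i)})=s_iI$ for all $i$, then $\Tr(Z^{(i)}\rho_0)=\lambda s_i+(1-\lambda)\Tr(Z^{(i)}\sigma_\xi)$ for every input. In the other degenerate case, Eq.~\eqref{eq:series} gives $\rho_0=I/2^n$ for every input.
\end{proof}

\section{Lower bounds for tuned reservoirs}
\label{app:lower}
Call a map \emph{multi-affine} if it is affine in each variable separately. By Eq.~\eqref{eq:series}, the state of each subsystem is multi-affine in any finite set of past inputs.

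For a fixed QR, the Borsuk--Ulam theorem gives two distant histories with the same expectations, as in the theory of nonlinear widths \cite{DHM89}. To find one target that is hard for all QRs, we apply that theorem in many small cubes and count the possible outcomes. Counting sign patterns to prove lower bounds in approximation theory follows \cite{Warren68,Maiorov99}.

We use the following consequence of effective quantifier elimination \cite[Theorem~1.3.1]{BPR96}. Consider a formula with $k\ge1$ existentially quantified real variables and $\ell\ge1$ free ones, built from sign conditions on $s\ge2$ real polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free formula in which the number of polynomials and their degrees are at most $(sd)^{Ck\ell}$. Here and below, $C$, $C'$ and $C''$ are absolute constants.

\begin{lemma}\label{lem:hard}
There is an absolute constant $b\in(0,1/4]$ with the following property. For every $q\ge1$ there is a function $\psi$ on $[0,1]^{q+1}$, $1$-Lipschitz for the maximum norm, such that every multi-affine $F:\mathbb{R}^{q+1}\to\mathbb{R}^q$ admits $x,x'\in[0,1]^{q+1}$ with $F(x)=F(x')$ and $\psi(x)-\psi(x')=2b$.
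\end{lemma}
\begin{proof}
Put $m=q+1$. Divide $[0,1]^m$ into $J^m$ cubes of half-side $r=1/(2J)$, where $J\ge2$ is an absolute constant chosen below. For a cube $Q$ with center $x_Q$ and an index $i\le m$, say that $(Q,i)$ is a \emph{collision} of $F$ if
\begin{equation}\label{eq:collision}
\exists\,y\in\mathbb{R}^m:\qquad\|y\|_\infty\le r/2,\qquad y_i=r/2,\qquad F(x_Q+y)=F(x_Q-y).
\end{equation}
The set $\|y\|_\infty=r/2$ is a centrally symmetric $q$-sphere. By the Borsuk--Ulam theorem, it contains a point $y$ with $F(x_Q+y)=F(x_Q-y)$. Replacing $y$ by $-y$ if necessary, we see that every $F$ has a collision in every cube.

The map $F$ has $\ell=q2^m$ coefficients. With these as free variables, Eq.~\eqref{eq:collision} has $m$ quantified variables and $3m$ polynomials of degree at most $m+1$. Put $G=(3m(m+1))^{Cm\ell}$. By quantifier elimination, the set of all collisions of $F$ is determined by the signs of at most $mJ^mG$ polynomials of degree at most $G$ in the coefficients. By Warren's bound, the logarithm of the number of possible collision sets is at most
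\begin{equation*}
\ell\log(8emJ^mG^2)\le C'm^44^m\log J\le C''5^m\log J .
\end{equation*}

Choose a label $i(Q)\in\{1,\ldots,m\}$ for each cube, uniformly and independently. A given collision set contains none of the pairs $(Q,i(Q))$ with probability at most
\begin{equation*}
(1-1/m)^{J^m}\le\exp\big(-(J/2)^m\big).
\end{equation*}
Fix $J\ge10$ with $J/10>C''\log J$. Then $(J/2)^m>C''5^m\log J$ for all $m\ge1$. By the union bound, there is a labeling such that every $F$ has a collision of the form $(Q,i(Q))$.

On each cube $Q$, let $\psi(x)$ be the median of the three numbers
\begin{equation*}
-\big(r-\|x-x_Q\|_\infty\big),\qquad(x-x_Q)_{i(Q)},\qquad r-\|x-x_Q\|_\infty .
\end{equation*}
This function is $1$-Lipschitz on each cube and vanishes on its boundary, so it is $1$-Lipschitz on $[0,1]^m$. If $y$ witnesses the collision $(Q,i(Q))$, then $\psi(x_Q\pm y)=\pm r/2$. The lemma follows with $b=r/2=1/(4J)$.
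\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Take $\psi$ from Lemma~\ref{lem:hard} and put $M(u)=w_q\,\psi(u_0,\ldots,u_{-q})$. Since $w$ is nonincreasing, $M\in\Lip(w)$. Set all inputs before time $-q$ to zero. The $q$ expectations of any QR then form a multi-affine function of $(u_0,\ldots,u_{-q})$. The lemma gives two histories with the same expectations whose target values differ by $2bw_q$. Every readout has error at least $bw_q$ on one of them.

(ii) Suppose first that $r=2^nN$. The law of all the outcomes is determined by the diagonal entries of the subsystem states. There are at most $r$ such entries, and each is multi-affine in the inputs. So $\E\,\overline y$ is a function of $r$ multi-affine quantities, and the argument of part (i) applies to it with $q=r$. The claim follows from $\E|M(u)-\overline y|\ge|M(u)-\E\,\overline y|$.

Now suppose that $r=\lceil\epsilon_0^{-1}\log(2NS)\rceil$. Here we use the familiar fact that contractive dynamics forget exponentially fast \cite{CNY20,Xiong25,BSL26}. Let $M(u)=w_ru_{-r}$, which belongs to $\Lip(w)$. Take histories $u,v$ that agree except for $u_{-r}=0$ and $v_{-r}=1$. At time $0$, the two states of each subsystem are at trace distance at most $(1-\epsilon_0)^r\le1/(2NS)$. The two laws of all the outcomes are therefore at total variation distance at most $1/2$, so they have a common part of mass at least $1/2$. Since $|\overline y|+|w_r-\overline y|\ge w_r$, the errors at $u$ and at $v$ add up to at least $w_r/2$. One of them is at least $w_r/4\ge bw_r$.
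\end{proof}

\end{document}
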